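# From Overparameterization to Any Sample Size: Locally Polyak–Łojasiewicz Regions in Smoothed Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs of linear convergence through the Neural Tangent Kernel (NTK) usually need a random initialization and many more parameters than samples. We show that neither is needed for the kernel to be polynomially conditioned. Take any softplus, sigmoid or tanh network of fixed depth, with polynomially related input dimension and hidden widths, and with $p$ parameters. Take any $n$ inputs, and perturb the weights and inputs by inverse-polynomial noise. We prove that, if norms are polynomial and the neurons are not saturated, then with high probability the NTK has rank exactly $\min(n,p)$ and all its nonzero eigenvalues are at least $1/\mathrm{poly}(p)$. The bound does not depend on $n$, and it holds at $n=p$.

Whenever the initial residual is small, the network is therefore the center of a Locally Polyak–Łojasiewicz Region whose radius and constant do not depend on $n$. Fixed-step gradient descent stays in this region and converges linearly. With a centered and rescaled output, it fits $p$ arbitrary bounded labels with $p$ parameters in polynomially many steps, and this count is optimal. The proof rests on an algebraic device that isolates one neuron from all the others using boundedly many input derivatives.

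## 1 Introduction

Aich, Aich and Wade (2025) study linear convergence of gradient descent (GD) at a finite width that is not tied to the number of samples. They call a set on which the loss satisfies a Polyak–Łojasiewicz (PL) inequality, relative to its minimum over that set, a Locally Polyak–Łojasiewicz Region (LPLR). They obtain such a region by assuming that the NTK is positive definite and stable. They obtain a linear rate by further assuming that GD stays inside it.

These assumptions leave their motivating problem open. A positive definite NTK forces $p\ge n$, so the width depends on the sample size after all. For $p\ge n$, the known quantitative bounds stop short of $p=n$ and concern freshly initialized networks.

**The question.** Which networks are centers of an LPLR with a useful constant, and for which sample sizes?

**The answer, and its limits.** In the sense of smoothed analysis, all unsaturated networks are, for all sample sizes, provided the initial residual is small. Let $m$ be the largest width, and let $\lambda^+$ be the $\min(n,p)$-th largest eigenvalue of the normalized NTK. Our main result is that

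$$\lambda^+\ \ge\ m^{-C}\qquad\text{with probability at least }1-m^{-K},$$

where $C$ depends neither on $n$ nor on the unperturbed weights and data. The unperturbed network may be pretrained or may consist of identical neurons. The unperturbed inputs may all coincide.

The consequences for GD are local. Arbitrary labels are handled by the usual rescaling of the output, and we make no claim about training far from the starting point.

**Contributions.**

1. **Conditioning at every sample size** (Theorem 5.6). We bound the smallest nonzero NTK eigenvalue of a smoothed deep network below, at and above the interpolation threshold. Standard random initialization is a special case.
2. **LPLRs with proved containment** (Theorems 5.7 and 5.8). The width, radius, step size and rate are independent of $n$. The regional minimum may be positive.
3. **No surplus of parameters or samples** (Corollaries 5.9 and 5.10). Rescaled GD interpolates whenever $n\le p$. Unscaled GD recovers a smoothed teacher from a nearby start whenever $n\ge p$. Both thresholds are exact.
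4. **Necessity of the hypotheses** (Proposition 6.1). The eigenvalue bound fails if the condition on the noise, on saturation or on the input dimension is relaxed.

**Paper organization.** Section 2 reviews earlier work. Sections 3 and 4 set up the model. Section 5 contains the theorems and their proofs, Section 6 the counterexamples, and Section 7 a discussion.

## 2 Related Work

### 2.1 PL conditions and local convergence

Linear convergence under the PL inequality is due to Polyak (1963); see also Karimi et al. (2016). Oymak and Soltanolkotabi (2019) and Liu et al. (2022) derive containment and convergence from a well-conditioned Jacobian. Chizat et al. (2019) analyze the output rescaling that we use, and treat underparameterized models under a constant-rank hypothesis. Sections 5.4 and 5.5 follow these arguments. What is new here is the spectral bound that they take as input.

### 2.2 The smallest eigenvalue of the NTK

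Du et al. (2019) and Allen-Zhu et al. (2019) require widths that are large powers of $n$. Nguyen et al. (2021) and Karhadkar et al. (2024) bound the kernel when one layer is wide. Montanari and Zhong (2022) come within logarithmic factors of $p=n$ for two-layer networks.

The closest result for deep smooth networks is that of Bombari et al. (2022). They assume Gaussian initialization, i.i.d. inputs with Lipschitz concentration, loosely pyramidal widths, and $n\log^8 n=o(m_{D-2}m_{D-1})$, where $m_{D-2}$ and $m_{D-1}$ are the last two hidden widths. Their GD theorem also centers and enlarges the output. In their range, their bound is much sharper than ours. It uses a single layer of the Jacobian, whereas reaching $n=p$ requires ruling out cancellations among all the layers.

### 2.3 Smoothed analysis

Smoothed analysis is due to Spielman and Teng (2004). We use the bounded-density model of Beier and Vöcking (2004). Bounding a least singular value through distances between rows is standard (Sankar et al., 2006; Bhaskara et al., 2014).

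For neural networks, Soudry and Carmon (2016) prove almost-sure rank statements under dropout-like noise. Ge et al. (2019) memorize perturbed inputs with constant-factor overparameterization, using polynomial activations. Panigrahi et al. (2020) bound the kernel of wide two-layer networks on smoothed data, and show that it degenerates for low-dimensional data.

### 2.4 Full rank and identifiability

Fukumizu (1996) characterizes when a shallow sigmoid network has a nonsingular Fisher matrix. Fefferman (1994) proves that generic deep tanh networks are identifiable. Grohs and Trödler (2026) show that generic sampling makes the least-squares Hessian of a tanh network positive definite at regular exact fits. To our knowledge, these results give no bound polynomial in the width. Zhong et al. (2017) prove quantitative local strong convexity for one hidden layer.

The use of input derivatives to expose hidden weights appears in Fiedler et al. (2021) and the work they survey. Our dimension count is an instance of the polynomial method, and resembles the shifted partial derivatives of Kayal (2012).

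## 3 Notation

The network has $D\ge2$ affine layers and widths $m_0=d,m_1,\dots,m_{D-1},m_D=1$:

$$z^0=x,\qquad h^l=W^lz^{l-1}+b^l,\qquad z^l=\sigma(h^l),\qquad f_\theta(x)=h^D .$$

The activation $\sigma$ is softplus, the logistic sigmoid or tanh. Put $m=\max_l m_l$ and $q=\min_{l<D}m_l$. The vector $\theta\in\mathbb R^p$ lists all weights and biases, so $p\le 2Dm^2$. The loss and the GD iteration are

$$\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2,\qquad \theta^{(t+1)}=\theta^{(t)}-\eta\nabla\mathcal L(\theta^{(t)}).$$

The matrix $J_\theta\in\mathbb R^{n\times p}$ has rows $\nabla_\theta f_\theta(x_i)$, and the NTK is $\Theta_\theta=J_\theta J_\theta^\top/n$. We write $\lambda^+(\theta)$ for its $\min(n,p)$-th largest eigenvalue. This equals $\lambda_{\min}(\Theta_\theta)$ if $n\le p$, and $\lambda_{\min}(J_\theta^\top J_\theta/n)$ if $n\ge p$.

For a smooth function $G$, let

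$$\|G\|_{R,x}=\max_{|\beta|\le R}|\partial^\beta G(x)|.$$

Two numbers $A,K\ge1$ are fixed but arbitrary. Constants $c,C,C_0,\dots$ depend only on $A,D,K$, and $C$ may change from line to line. Throughout, $m$ exceeds a threshold depending only on $A,D,K$. **No constant depends on $n$.**

All derivatives of $\sigma$ of positive order are bounded. The chain rule therefore gives the following crude bound.

**(B)** If $\|\theta\|\le m^A+1$ and $\|x\|\le m^A$, then every partial derivative in $(\theta,x)$ of order at most $k$ of any $h^l_j$ or $z^l_j$ is at most $m^{C(k,A,D)}$ in absolute value.

## 4 From Smoothed Networks to a Local Polyak–Łojasiewicz Condition

**Definition 4.1** (LPLR; Aich et al., 2025). A compact set $\mathcal R\subset\mathbb R^p$ is an LPLR with constant $\mu$ if

$$\tfrac12\|\nabla\mathcal L(\theta)\|^2\ge\mu\big(\mathcal L(\theta)-\mathcal L^*_{\mathcal R}\big)\quad\text{for all }\theta\in\mathcal R,\qquad\text{where }\mathcal L^*_{\mathcal R}=\min_{\mathcal R}\mathcal L .$$

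**Assumption 4.2** (Smoothed model). The widths satisfy $q\ge m^{1/A}$. The weights of $\theta_0$ and the coordinates of $x_1,\dots,x_n$ are independent random variables, each with a density bounded by $m^A$. The biases of $\theta_0$ are arbitrary constants.

The variables need not be centered or identically distributed. Independent random biases are covered by conditioning on them.

**Definition 4.3** (Regularity). A pair $(\theta,x)$ is *regular* if $\|\theta\|\le m^A$, $\|x\|\le m^A$, and $|h^l_j(x)|\le A\log m$ for every hidden neuron. The instance $(\theta_0,x_1,\dots,x_n)$ is *admissible* if $\theta_0$ and all the $x_i$ have norm at most $m^A$, and fewer than $n/(8p)$ of the pairs $(\theta_0,x_i)$ fail to be regular.

Admissibility can be checked by one forward pass over the data.

**Remark 4.4** (Two examples).

*An arbitrary network.* Take any network and any inputs with polynomial norms and pre-activations of size $O(\log m)$. The network may have been trained on these inputs. Add independent noise, uniform on $[-m^{-A},m^{-A}]$, to each weight and each input coordinate. For $A$ large enough, (B) shows that the result is always admissible.

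*He initialization.* Take zero biases, $W^l_{ij}\sim N(0,2/m_{l-1})$, and smoothed inputs in $[-1,1]^d$. Given the input and the earlier layers, the coordinates of $h^l$ are i.i.d. $N(0,2\|z^{l-1}\|^2/m_{l-1})$. By induction and the $\chi^2$ tail bound, all these variances are at most $C$ outside an event of probability $De^{-cq}$. Each pair therefore fails to be regular with probability at most $e^{-c\log^2m}$. By Markov's inequality, the instance is admissible with probability $1-m^{-\omega(1)}$, uniformly in $n$.

The main step is to show that, for a fixed unit vector $U\in\mathbb R^p$, the function $x\mapsto\langle\nabla_\theta f_{\theta_0}(x),U\rangle$ is rarely small. This function is a sum of contributions from many neurons, which could cancel.

Suppose there were a curve in input space along which one pre-activation $h_j$ moved at unit speed, while all the other functions involved were polynomials of low degree. The nonpolynomial terms $\sigma(h_j)$ and $\sigma'(h_j)$ could then not be cancelled. Such a curve need not exist. Lemma 5.4 constructs a linear map on Taylor expansions that has the properties we need from restriction to it.

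## 5 Main Theoretical Results

Assumption 4.2 is in force throughout this section. Fix

$$r=\lceil AD\rceil,\qquad R=(r+1)(r+5).$$

Then $q^r\ge m^D$.

### 5.1 Three elementary lemmas

The first lemma says that $1$, $\sigma$ and $\sigma'$ are quantitatively independent over the polynomials.

**Lemma 5.1** (One variable). Let $s\in\mathbb R$, let $P_0,P_1,P_2$ be polynomials of degree at most $r$, and put

$$\varphi(t)=P_0(t)\sigma(s+t)+P_1(t)\sigma'(s+t)+P_2(t).$$

Then

$$|P_0(0)|+|P_1(0)|\le Ce^{C|s|}\max_{k\le R}|\varphi^{(k)}(0)|.$$

*Proof.* Let $\omega=2$ for tanh and $\omega=1$ otherwise. For $a\ge1$, the function $(1+e^{\omega t})^{a+1}\sigma^{(a)}(t)$ is a polynomial in $e^{\omega t}$ of degree at most $a+1$.

Let $N(s)$ be the matrix that sends the coefficients of $(P_0,P_1)$ to $(\varphi^{(k)}(0))_{r<k\le R}$. These derivatives do not involve $P_2$. The entries of $N(s)$ are constant multiples of $\sigma^{(a)}(s)$ with $a\ge1$, so they are bounded rational functions of $e^{\omega s}$.

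We claim that $N(s)$ is injective for every $s$. Let $(P_0,P_1)$ be in its kernel. Then

$$(1+e^{\omega(s+t)})^{r+3}\varphi^{(r+1)}(t)=\sum_{k=0}^{r+3}Q_k(t)e^{k\omega t},\qquad \deg Q_k\le r,$$

has a zero at $t=0$ of multiplicity at least $R-r>(r+1)(r+4)$. A nonzero function of this form has fewer than $(r+1)(r+4)$ real zeros, counted with multiplicity (Pólya and Szegő, 1976, Part V, Problem 75). Hence $\varphi^{(r+1)}\equiv0$, and $\varphi$ is a polynomial.

For $t<0$ we have $\sigma(t)=\sum_{k\ge0}a_ke^{k\omega t}$ with $a_1a_2\ne0$. So for $s+t<0$,

$$\varphi(t)-a_0P_0(t)-P_2(t)=\sum_{k\ge1}a_ke^{k\omega(s+t)}\big(P_0(t)+k\omega P_1(t)\big).$$

A polynomial that tends to $0$ at $-\infty$ is zero. Apply this first to the left side, and then twice more, each time after dividing by $e^{\omega t}$. We get $P_0+\omega P_1=P_0+2\omega P_1=0$, which proves the claim.

Thus $\det(N(s)^\top N(s))$ is a rational function of $e^{\omega s}$ that is positive for all real $s$. It is therefore at least $ce^{-C|s|}$. Since the entries of $N(s)$ are bounded, its least singular value obeys a bound of the same form. ∎

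The second lemma says that a smooth function is rarely much smaller than its derivatives. It is a crude sublevel-set estimate, in the spirit of Carbery and Wright (2001).

**Lemma 5.2** (From derivatives to values). For every $a\ge1$ there is $a'\ge a$, depending only on $a,A,D,K$, with the following property. Let $X$ have at most $m$ independent coordinates, with densities bounded by $m^A$. Let $G$ be a smooth function whose partial derivatives of order at most $R+1$ are bounded by $m^a$ on the ball of radius $m^A$. Then

$$\Pr\big(\|X\|\le m^A,\ \ |G(X)|<m^{-a'},\ \ \|G\|_{R,X}\ge m^{-a}\big)\le m^{-K}.$$

*Proof.* Let $H=\partial^\beta G$ with $|\beta|<R$, let $j$ be a coordinate, and let $0<\kappa\le1$. We first show that

$$\Pr\big(\|X\|\le m^A,\ |H(X)|<\varepsilon,\ |\partial_jH(X)|\ge\kappa\big)\le 20\,m^{2A+a}\varepsilon/\kappa^2. \tag{1}$$

Fix the other coordinates. Cut the resulting chord of the ball into at most $5m^{A+a}/\kappa$ intervals of length at most $\kappa/(2m^a)$. If $|\partial_jH|\ge\kappa$ somewhere on an interval, then $|\partial_jH|\ge\kappa/2$ on all of it. The part of that interval where $|H|<\varepsilon$ then has length at most $4\varepsilon/\kappa$. The density bound gives (1).

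Set $\kappa_R=m^{-a}$ and $\kappa_{k-1}=\kappa_k^2\,m^{-(2A+a+K+R+1)}$, and define $a'$ by $\kappa_0=m^{-a'}$. On the event in the statement, take $\beta$ of least order with $|\partial^\beta G(X)|\ge\kappa_{|\beta|}$. Such a $\beta$ exists, and $k=|\beta|\ge1$. Write $\partial^\beta G=\partial_jH$. By minimality, $|H(X)|<\kappa_{k-1}$. Summing (1) over the at most $(m+1)^R$ choices of $\beta$ bounds the probability by $20(m+1)^Rm^{-K-R-1}\le m^{-K}$. ∎

The third lemma provides directions in input space that move $q$ neurons of a layer independently.

**Lemma 5.3** (Local coordinates). Fix $x$. Almost surely, for $0\le l<D$, there is a matrix $E_l\in\mathbb R^{d\times q}$, depending only on $x$ and layers $1,\dots,l$, such that

$$z^l_k(x+E_lv)=z^l_k(x)+v_k+O(\|v\|^2)\qquad(1\le k\le q).$$

Moreover, $\Pr\big((\theta_0,x)\text{ is regular and }\max_l\|E_l\|>m^C\big)\le m^{-K}$.

*Proof.* Let $E_0$ be the inclusion of the first $q$ coordinates. Given $E_{l-1}$, let $S$ be the $q\times q$ Jacobian at $v=0$ of the map $v\mapsto(h^l_k(x+E_{l-1}v))_{k\le q}$. It is the upper left $q\times q$ block of $W^l$, plus a matrix determined by the other parameters. Conditionally on those parameters, the entries of $S$ are independent, with densities at most $m^A$.

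Fix all rows of $S$ but one, and take a unit vector orthogonal to them. It has a coordinate of size at least $q^{-1/2}$. So the remaining row lies within $\varepsilon$ of their span with probability at most $2\varepsilon\sqrt q\,m^A$. If all $q$ such distances exceed $\varepsilon$, then $\|S^{-1}\|\le\sqrt q/\varepsilon$. Take $\varepsilon=m^{-A-K-2}$ and define

$$E_l=E_{l-1}S^{-1}\,\mathrm{diag}\big(1/\sigma'(h^l_k(x))\big)_{k\le q}.$$

Since $\sigma'(s)\ge ce^{-2|s|}$, the last factor has norm at most $m^C$ at a regular pair. A union bound over rows and layers completes the proof. ∎

### 5.2 Isolating one neuron

Define spaces of functions of the input by

$$\mathcal V_1=\mathrm{span}\{1,z^0_1,\dots,z^0_d\},\qquad \mathcal N_{l,j}=\mathbb R\,\sigma(h^l_j)+\sigma'(h^l_j)\,\mathcal V_l,\qquad \mathcal V_{l+1}=\mathbb R+\sum_j\mathcal N_{l,j}.$$

For a hidden neuron $(l,j)$, let

$$\mathcal V_{l,j}=\mathcal V_l+\sum_{j'\ne j}\mathcal N_{l,j'} .$$

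By induction, $\dim\mathcal V_l\le(3m)^l$. We use three facts about $\mathcal V_{l,j}$:

- it contains the constants;
- its dimension is at most $(3m)^D$;
- it does not depend on row $j$ of $W^l$.

The next lemma is the core of the paper. It places no bound on the size of $\xi$ or $\zeta$.

**Lemma 5.4** (Isolation). Fix $x$ and a hidden neuron $(l,j)$. Outside an event of probability $m^{-K}$, the following holds if $(\theta_0,x)$ is regular. For all $u\in\mathbb R$ and all $\xi,\zeta\in\mathcal V_{l,j}$, the function

$$G=u\,\sigma(h^l_j)+\sigma'(h^l_j)\,\xi+\zeta$$

satisfies

$$|u|+|\xi(x)|\le m^C\|G\|_{R,x}.$$

*Proof.* Let $w=(W^l_{j1},\dots,W^l_{jq})$, and condition on all other parameters. Put $E=E_{l-1}$, which does not depend on $w$. We may assume that the pair is regular for some value of $w$. By Lemma 5.3, applied with $K+1$, we may also assume that $\|E\|\le m^C$.

Write $s=h^l_j(x)$, $\hat h=h^l_j-s$ and $\hat z_k=z^{l-1}_k-z^{l-1}_k(x)$. Then

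$$\hat h=\sum_{k\le q}w_k\hat z_k+\chi,$$

where $\chi=\sum_{k>q}W^l_{jk}\hat z_k$ vanishes at $x$ and does not depend on $w$.

**Step 1: a functional that does not depend on $w$.** Consider the space

$$\mathcal I=\mathrm{span}\big\{\hat z_1^{\beta_1}\cdots\hat z_q^{\beta_q}\,\chi^a\,g\ :\ |\beta|\le R-r-1,\ \ 0\le a\le R,\ \ g\in\mathcal V_{l,j}\big\}.$$

It does not depend on $w$. Since $q^r\ge m^D$,

$$\dim\mathcal I\le(q+1)^{R-r-1}(R+1)(3m)^D\le Cq^{R-1}.$$

There are at least $q^R/R!$ multi-indices of order $R$ in $q$ variables. For large $m$ this exceeds $\dim\mathcal I$. Hence there are numbers $\gamma_\beta$, not depending on $w$ and with $\max_\beta|\gamma_\beta|=1$, such that

$$\Lambda(g)=\sum_{|\beta|=R}\frac{\gamma_\beta}{\beta!}\,\partial_v^\beta\, g(x+Ev)\Big|_{v=0}$$

vanishes on $\mathcal I$. For every smooth $g$, we have $|\Lambda(g)|\le m^C\|g\|_{R,x}$. Expanding the powers of $\hat h$ shows that, for every $w$,

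$$\Lambda(\hat h^{\,a}g)=0\qquad\text{for }0\le a\le R-r-1\text{ and }g\in\mathcal V_{l,j}. \tag{2}$$

**Step 2: the functional detects $\hat h^R$.** We have

$$\hat h(x+Ev)=\langle w+w^0,v\rangle+O(\|v\|^2),\qquad w^0=E^\top\nabla\chi(x),\quad\|w^0\|\le m^C.$$

So for every smooth $g$,

$$\Lambda(\hat h^{R+1}g)=0,\qquad\Lambda(\hat h^Rg)=Q(w)\,g(x),\qquad\text{where }Q(w)=\sum_{|\beta|=R}\gamma_\beta\frac{R!}{\beta!}(w+w^0)^\beta. \tag{3}$$

One partial derivative of $Q$ of order $R$ is the constant $\pm R!$. All derivatives of $Q$ are at most $m^C$ on the ball $\|w\|\le m^A$. By Lemma 5.2, outside an event of probability $m^{-K-1}$, regularity implies $|Q(w)|\ge m^{-C}$.

**Step 3: reduction to one variable.** For smooth $g$, define the polynomial

$$(Tg)(t)=\sum_{k=0}^R\Lambda(\hat h^{R-k}g)\,t^k.$$

The linear map $T$ has three properties.

(i) $(Tg)(0)=Q(w)g(x)$. This follows from (3).

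(ii) $\deg Tg\le r$ for $g\in\mathcal V_{l,j}$. This follows from (2).

(iii) For every smooth $\psi:\mathbb R\to\mathbb R$, the polynomial $T(\psi(\hat h)g)$ is the Taylor polynomial of order $R$ of $\psi(t)(Tg)(t)$ at $0$.

To prove (iii), shift the index of summation and use $\Lambda(\hat h^{R+1}g)=0$. This gives $T(\hat hg)\equiv t\,Tg\pmod{t^{R+1}}$, so (iii) holds for polynomials $\psi$. The Taylor remainder of a general $\psi$ contributes a smooth multiple of $\hat h^{R+1}$, which $T$ annihilates.

By (iii), $TG$ is the Taylor polynomial of order $R$ of

$$u\,(T1)(t)\,\sigma(s+t)+(T\xi)(t)\,\sigma'(s+t)+(T\zeta)(t).$$

By (ii), Lemma 5.1 applies to this function. Together with (i), it gives

$$|Q(w)|\,\big(|u|+|\xi(x)|\big)\le Ce^{C|s|}\max_{k\le R}|\Lambda(\hat h^{R-k}G)|\le m^C\|G\|_{R,x}.$$

The last step uses $|s|\le A\log m$, the Leibniz rule and (B). Dividing by $|Q(w)|$ finishes the proof. ∎

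### 5.3 NTK conditioning at every sample size

**Proposition 5.5** (Tangent functions are rarely small). Let $x$ be one of the random inputs. Let $U$ be a random unit vector in $\mathbb R^p$ such that $(\theta_0,U)$ is independent of $x$. Then

$$\Pr\big((\theta_0,x)\text{ is regular and }|\langle\nabla_\theta f_{\theta_0}(x),U\rangle|<m^{-C}\big)\le m^{-K}.$$

*Proof.* Let $U^l$ be the part of $U$ in layer $l$. It has entries $U^l_{ij}$ for the weights and $U^l_{i0}$ for the biases. Let $\dot h^l$ be the derivative of $h^l$ at $\theta_0$ in the direction $U$, viewed as a function of the input. Thus $\dot h^D=\langle\nabla_\theta f_{\theta_0},U\rangle$. We have $\dot h^1_i=U^1_{i0}+\sum_jU^1_{ij}z^0_j$, and for $l\ge2$,

$$\dot h^l_i=U^l_{i0}+\sum_j\Big[U^l_{ij}\,\sigma(h^{l-1}_j)+\sigma'(h^{l-1}_j)\,W^l_{ij}\,\dot h^{l-1}_j\Big]. \tag{4}$$

By induction, $\dot h^l_i\in\mathcal V_l$. Set $\dot h^0=0$.

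**One layer.** Apply Lemma 5.4 with $K+2$ to every hidden neuron, conditionally on $x$, and discard the exceptional events. Discard also the event that some weight is smaller than $m^{-A-K-3}$ in absolute value. The total probability discarded is at most $m^{-K}/2$.

Suppose that $(\theta_0,x)$ is regular, and let $l\ge2$. For each $j$, formula (4) has the form required by Lemma 5.4 for the neuron $(l-1,j)$, with $u=U^l_{ij}$ and $\xi=W^l_{ij}\dot h^{l-1}_j$. So $|U^l_{ij}|$ and $|\dot h^{l-1}_j(x)|$ are at most $m^C\|\dot h^l_i\|_{R,x}$. Evaluating (4) at $x$ then bounds $U^l_{i0}$ in the same way. For $l=1$, the entries $U^1_{ij}$ are the first derivatives of $\dot h^1_i$, and evaluation at $x$ again bounds $U^1_{i0}$. Hence

$$\|U^l\|_\infty+\|\dot h^{l-1}(x)\|_\infty\le m^{C_1}\max_i\|\dot h^l_i\|_{R,x}\qquad(1\le l\le D), \tag{5}$$

where $\|\cdot\|_\infty$ is the largest absolute entry. By (B), we can enlarge $C_1$ so that, when $\|\theta_0\|\le m^A$, all derivatives of each $\dot h^l_i$ of order at most $R+1$ are bounded by $m^{C_1}$ on the ball of radius $m^A$.

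**All layers.** Set $a_0=2$. For $l\ge1$, let $a_l$ be the exponent $a'$ that Lemma 5.2 gives for $a=a_{l-1}+C_1$, with $K+2$ in place of $K$. Condition on $(\theta_0,U)$ and apply that lemma to each $\dot h^l_i$. Outside a further event of probability $m^{-K}/2$, regularity implies that, for all $l$ and $i$,

$$|\dot h^l_i(x)|<m^{-a_l}\quad\Longrightarrow\quad\|\dot h^l_i\|_{R,x}<m^{-a_{l-1}-C_1}. \tag{6}$$

Now suppose that $|\dot h^D(x)|<m^{-a_D}$. Applying (6) and (5) for $l=D,D-1,\dots,1$ gives

$$\|U^l\|_\infty+\|\dot h^{l-1}(x)\|_\infty<m^{-a_{l-1}}\le m^{-2}\qquad\text{for every }l.$$

Then $\|U\|\le\sqrt p\,m^{-2}<1$, a contradiction. The proposition follows with $C=a_D$. ∎

**Theorem 5.6** (Smoothed conditioning of the NTK). There is $C_0=C_0(A,D,K)$ such that, for every $n\ge1$,

$$\Pr\big(\text{the instance is admissible and }\lambda^+(\theta_0)<m^{-C_0}\big)\le m^{-K}.$$

*Proof.* Let $\tau=m^{-C}$ be the threshold that Proposition 5.5 gives for $K+3$. Write $\phi_i=\nabla_\theta f_{\theta_0}(x_i)$.

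Let $I$ be a fixed set of at most $p$ indices, and let $J_I$ be the matrix with rows $\phi_i$, $i\in I$. For each $i\in I$, choose a unit vector $U_i$ orthogonal to all $\phi_k$ with $k\in I\setminus\{i\}$, as a measurable function of those vectors. This is possible because there are fewer than $p$ of them.

Call $I$ *good* if $|\langle\phi_i,U_i\rangle|\ge\tau$ for every $i\in I$ such that $(\theta_0,x_i)$ is regular. The pair $(\theta_0,U_i)$ is independent of $x_i$. So $I$ fails to be good with probability at most $pm^{-K-3}$.

Suppose that $I$ is good and all its pairs are regular. For any vector $v$ and any $i\in I$,

$$\|J_I^\top v\|\ge|\langle J_I^\top v,U_i\rangle|\ge\tau|v_i|.$$

Therefore

$$J_IJ_I^\top\succeq(\tau^2/p)\,\mathrm{Id}. \tag{7}$$

**The case $n\le p$.** Admissibility forces every pair to be regular. Taking $I=\{1,\dots,n\}$ gives $\lambda^+(\theta_0)\ge\tau^2/p^2$.

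**The case $n>p$.** Form $B=\lfloor n/p\rfloor\ge n/(2p)$ disjoint blocks of $p$ indices. By Markov's inequality, outside an event of probability $4pm^{-K-3}\le m^{-K}$, at most $B/4$ blocks fail to be good. By admissibility, fewer than $n/(8p)\le B/4$ blocks contain a pair that is not regular.

So at least $B/2$ blocks satisfy (7). Their matrices are square, so they also satisfy $J_I^\top J_I\succeq(\tau^2/p)\,\mathrm{Id}$. Summing over these blocks,

$$\frac1nJ_{\theta_0}^\top J_{\theta_0}\succeq\frac{B}{2n}\cdot\frac{\tau^2}{p}\,\mathrm{Id}\succeq\frac{\tau^2}{4p^2}\,\mathrm{Id}.$$

In both cases $\lambda^+(\theta_0)\ge\tau^2/(4p^2)\ge m^{-C_0}$. ∎

### 5.4 Existence of LPLRs

Let $\mathcal E$ be the event that the instance is admissible and $\lambda^+(\theta_0)\ge m^{-C_0}$. It does not involve the labels. In both examples of Remark 4.4, it has probability at least $1-2m^{-K}$.

Put $\nu=\tfrac12m^{-C_0/2}$. By (B), there is $M=m^C\ge1$ that, on $\mathcal E$, bounds $\|\nabla_\theta f_\theta(x_i)\|$ and $\|\nabla^2_\theta f_\theta(x_i)\|$ for all $i$ and all $\theta$ with $\|\theta-\theta_0\|\le1$. Define

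$$\mu=\frac{\nu^2}2,\qquad L=2M^2,\qquad\varrho=\frac{\nu^2}{4M^2},\qquad\delta=\frac{\nu\varrho}{12},\qquad\mathcal R=\{\theta:\|\theta-\theta_0\|\le\varrho\}.$$

These four numbers lie between $m^{-C}$ and $m^C$, and none depends on $n$. We consider starting points that satisfy

$$\|\theta^{(0)}-\theta_0\|\le\varrho/4,\qquad\mathcal L(\theta^{(0)})\le\delta^2/2. \tag{8}$$

**Theorem 5.7** (LPLRs at every sample size). On $\mathcal E$, the following hold for every label vector.

(a) If $n\le p$, then $\tfrac12\|\nabla\mathcal L\|^2\ge\nu^2\mathcal L$ on $\mathcal R$.

(b) For any $n$, if some point satisfies (8), then $\mathcal L$ is $L$-smooth on $\mathcal R$, and $\mathcal R$ is an LPLR with constant $\mu$. If also $n\ge p$, then $\mathcal L$ is $\mu$-strongly convex on $\mathcal R$.

*Proof.* Let $F(\theta)=n^{-1/2}(f_\theta(x_i)-y_i)_{i\le n}$, so that $\mathcal L=\frac12\|F\|^2$. On $\mathcal R$, the Jacobian $F'=J_\theta/\sqrt n$ has norm at most $M$ and is $M$-Lipschitz. At $\theta_0$, all of its $\min(n,p)$ singular values are at least $2\nu$. By Weyl's inequality, they are at least $2\nu-M\varrho\ge\nu$ throughout $\mathcal R$.

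If $n\le p$, then $\|\nabla\mathcal L\|^2=\|F'^\top F\|^2\ge\nu^2\|F\|^2$. This proves (a).

Under (8), we have $\|F\|\le\delta+\frac54M\varrho\le2M\varrho$ on $\mathcal R$. Hence

$$\|\nabla^2\mathcal L-F'^\top F'\|=\Big\|\frac1n\sum_i(f_\theta(x_i)-y_i)\nabla_\theta^2f_\theta(x_i)\Big\|\le M\|F\|\le\frac{\nu^2}2 .$$

This gives $L$-smoothness. For $n\le p$, the PL inequality follows from (a) and $\mathcal L^*_{\mathcal R}\ge0$. For $n\ge p$, we get $\nabla^2\mathcal L\succeq\mu\,\mathrm{Id}$ on the convex set $\mathcal R$. So for $\theta,\theta'\in\mathcal R$,

$$\mathcal L(\theta')\ge\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+\tfrac\mu2\|\theta'-\theta\|^2\ge\mathcal L(\theta)-\frac{\|\nabla\mathcal L(\theta)\|^2}{2\mu}.$$

Minimizing over $\theta'$ gives the PL inequality. ∎

For $n\le p$, the three kernel conditions assumed by Aich et al. (2025) thus hold on $\mathcal R$. The initial eigenvalue is at least $4\nu^2$, the kernel is $2M^2$-Lipschitz, and $2M^2\varrho<4\nu^2$. For $n>p$ their positivity condition cannot hold, but part (b) still gives an LPLR.

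### 5.5 Linear convergence

**Theorem 5.8** (Containment and linear rate). On $\mathcal E$, let $\theta^{(0)}$ satisfy (8), and let $0<\eta\le1/L$. Then all GD iterates lie within $\varrho/2$ of $\theta_0$, and $e_t=\mathcal L(\theta^{(t)})-\mathcal L^*_{\mathcal R}$ satisfies

$$e_t\le(1-\eta\mu)^te_0 .$$

The iterates converge to a minimizer $\theta^*$ of $\mathcal L$ on $\mathcal R$, with $\|\theta^{(t)}-\theta^*\|\le4\sqrt{e_t}/\nu$. If $n\le p$, then $\mathcal L(\theta^*)=0$.

*Proof.* **Containment.** Suppose that the iterates up to time $t$ lie within $\varrho/2$ of $\theta_0$ and have nonincreasing losses. The next step has length at most $\eta M\delta\le\varrho/2$, so it stays in $\mathcal R$. The descent lemma and the PL inequality give

$$e_t-e_{t+1}\ge\frac\eta2\|\nabla\mathcal L(\theta^{(t)})\|^2\ge\frac\nu2\sqrt{e_t}\,\|\theta^{(t+1)}-\theta^{(t)}\|. \tag{9}$$

Since $e_t-e_{t+1}\le2\sqrt{e_t}(\sqrt{e_t}-\sqrt{e_{t+1}})$, it follows that

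$$\|\theta^{(t+1)}-\theta^{(t)}\|\le\frac4\nu\big(\sqrt{e_t}-\sqrt{e_{t+1}}\big). \tag{10}$$

If $e_t=0$, the first inequality in (9) forces a zero step, so (10) still holds. Summing (10) over the steps so far gives

$$\|\theta^{(t+1)}-\theta^{(0)}\|\le4\sqrt{e_0}/\nu\le3\delta/\nu=\varrho/4.$$

This closes the induction.

**Rate and limit.** By (9) and the PL inequality, $e_{t+1}\le(1-\eta\mu)e_t$. Summing (10) from time $t$ onward gives convergence and the distance bound. The limit is an interior minimizer, so its gradient vanishes. If $n\le p$, Theorem 5.7(a) then gives $\mathcal L(\theta^*)=0$. ∎

**Corollary 5.9** (Arbitrary labels). Let $\alpha=1/\delta$. Train the model $\alpha(f_\theta-f_{\theta_0})$ by GD on its squared loss, starting at $\theta_0$, with step size $1/(\alpha^2L)$. On $\mathcal E$, for all labels with $\frac1n\sum_iy_i^2\le1$, the iterates stay in $\mathcal R$, and the loss comes within $\varepsilon$ of its minimum over $\mathcal R$ after $\lceil m^C\log(1/\varepsilon)\rceil$ steps.

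If $n\le p$, this minimum is zero. If $n>p$, then for almost every label vector no value of $\theta$ has zero loss.

*Proof.* The loss equals $\alpha^2\mathcal L$, where $\mathcal L$ is formed with the labels $f_{\theta_0}(x_i)+y_i/\alpha$. The point $\theta_0$ satisfies (8), so Theorem 5.8 applies with $\eta=1/L$. For $n>p$, the image of a smooth map $\mathbb R^p\to\mathbb R^n$ has measure zero. ∎

**Corollary 5.10** (Recovery from $p$ samples). Let $y_i=f_{\theta_0}(x_i)$ and $n\ge p$. On $\mathcal E$, GD with step size $1/L$, started anywhere within $\delta/M$ of $\theta_0$, satisfies

$$\|\theta^{(t)}-\theta_0\|\le(1-m^{-C})^t.$$

If instead $n<p$, then on $\mathcal E$ the point $\theta_0$ is not an isolated zero of the loss.

*Proof.* Such a starting point satisfies (8). By strong convexity, $\theta_0$ is the only minimizer in $\mathcal R$, so Theorem 5.8 gives the rate. For $n<p$, the matrix $J_{\theta_0}$ has full row rank. The zero set of the loss is then locally a manifold of dimension $p-n$. ∎

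## 6 The Boundary of the Regime

We now show that the scales in Assumption 4.2 and Definition 4.3 cannot be relaxed. Part (c) adapts the low-dimensional obstruction of Panigrahi et al. (2020).

Take tanh, $n=p$, zero biases, and $d$ and all hidden widths equal to $m$. Let the weights and input coordinates be independent and uniform on $[-1/m,1/m]$. This model satisfies Assumption 4.2 and is always admissible.

**Proposition 6.1.** Each of the following changes to this model forces $\lambda^+(\theta_0)\le m^{-\omega(1)}$.

(a) *Less noise.* The range of the inputs, or of one output weight, is shrunk to $m^{-\omega(1)}$.

(b) *More saturation.* One first-layer bias is given size $\omega(\log m)$.

(c) *Lower dimension.* The input dimension is reduced to $d=m^{o(1)}$.

*Proof.* The matrix $J_{\theta_0}$ is square. Every row and column of every $W^l$ has $\ell_1$ norm at most $1$.

(a) Shrinking the inputs makes any two rows of $J_{\theta_0}$ differ by $m^{-\omega(1)}$, by (B). Shrinking $W^D_{1j}$ makes the column of $b^{D-1}_j$ that small, since its entries are $W^D_{1j}\sigma'(h^{D-1}_j(x_i))$.

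(b) The column of that bias has entries of size at most $\sigma'(h^1_j(x_i))\le4e^{-2|h^1_j(x_i)|}=m^{-\omega(1)}$.

(c) Fix $k$, and let $\|x\|_\infty\le1/m$. Using the $\ell_1$ bounds, induct forward and then backward through the layers. This shows that each coordinate of $t\mapsto\nabla_\theta f_{\theta_0}(tx)$ has $k$-th derivative at most $C_km^{-k}$ on $[0,1]$. So $J_{\theta_0}$ is entrywise within $C_km^{-k}$ of a matrix whose columns are polynomials of degree less than $k$, evaluated at the inputs. That matrix has rank at most $(d+1)^k<p$. Hence the least singular value of $J_{\theta_0}$ is at most $pC_km^{-k}$, and $k$ was arbitrary. ∎

## 7 Discussion and Conclusion

**What the results establish.** For smoothed, unsaturated networks of fixed depth, the NTK has the largest rank that its dimensions allow, and it is polynomially conditioned on its range. This needs no overparameterization, no particular initialization and no separation of the data. The kernel and containment hypotheses of Aich et al. (2025) can therefore be proved in this setting. The regional minimum in their definition matters for $n>p$, where it is positive for almost all labels.

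**Limitations and scope.**

1. *Size of the exponent.* The exponent $C_0$ is effective but very large, and it grows quickly with the depth. It does not predict measured eigenvalues, and we report no experiments.
2. *Locality.* The convergence results need a small initial residual or a centered, rescaled output. They do not describe feature learning.
3. *Independence.* The network may depend on the unperturbed data, but not on the noise added to the data. The theorem therefore does not apply directly at later points of a long run on the perturbed inputs.
4. *Architecture.* The proof uses smoothness, Lemma 5.1, and the fact that each neuron has its own incoming weights. For ReLU, scaling symmetries make the rank smaller than $p$. Weight sharing would need a new argument.

**Conclusion.** The width at which a deep network has an LPLR with polynomial constants need not grow with the data. The sample size determines whether the minimum in that region is zero, and for generic labels the change occurs exactly at $n=p$.

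## Broader Impact Statement

This paper proves mathematical statements about optimization. It releases no data or models, and we foresee no direct societal effect.

## References

- A. Aich, A. B. Aich and B. A. Wade (2025). From sublinear to linear: local convergence in finite-width networks via locally Polyak-Lojasiewicz regions. arXiv:2507.21429.
- Z. Allen-Zhu, Y. Li and Z. Song (2019). A convergence theory for deep learning via over-parameterization. *ICML*.
- R. Beier and B. Vöcking (2004). Typical properties of winners and losers in discrete optimization. *STOC*.
- A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan (2014). Smoothed analysis of tensor decompositions. *STOC*.
- S. Bombari, M. H. Amani and M. Mondelli (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*.
- A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.
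- L. Chizat, E. Oyallon and F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- S. S. Du, J. D. Lee, H. Li, L. Wang and X. Zhai (2019). Gradient descent finds global minima of deep neural networks. *ICML*.
- C. Fefferman (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10.
- C. Fiedler, M. Fornasier, T. Klock and M. Rauchensteiner (2021). Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples. arXiv:2101.07150.
- K. Fukumizu (1996). A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9.
- R. Ge, R. Wang and H. Zhao (2019). Mildly overparametrized neural nets can memorize training data efficiently. arXiv:1909.11837.
- P. Grohs and M. Trödler (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
- K. Karhadkar, M. Murray and G. Montúfar (2024). Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. *NeurIPS*.
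- H. Karimi, J. Nutini and M. Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*.
- N. Kayal (2012). An exponential lower bound for the sum of powers of bounded degree polynomials. ECCC TR12-081.
- C. Liu, L. Zhu and M. Belkin (2022). Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis* 59.
- A. Montanari and Y. Zhong (2022). The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Annals of Statistics* 50.
- Q. Nguyen, M. Mondelli and G. Montúfar (2021). Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*.
- S. Oymak and M. Soltanolkotabi (2019). Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*.
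- A. Panigrahi, A. Shetty and N. Goyal (2020). Effect of activation functions on the training of overparametrized neural nets. *ICLR*.
- G. Pólya and G. Szegő (1976). *Problems and Theorems in Analysis II*. Springer.
- B. T. Polyak (1963). Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.* 3.
- A. Sankar, D. A. Spielman and S.-H. Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications* 28.
- D. Soudry and Y. Carmon (2016). No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361.
- D. A. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51.
- K. Zhong, Z. Song, P. Jain, P. L. Bartlett and I. S. Dhillon (2017). Recovery guarantees for one-hidden-layer neural networks. *ICML*.
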